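# MINIMUM DISPARITY ESTIMATION: THE UNIQUE DISPARITY WITH MINIMAX BIAS FOR A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Basu (2004, *Bull. Inform. Cybernet.*, **36**) asked whether one disparity can be singled out as optimal. We answer this question for the criterion of maximum bias under gross errors. Consider a normal mean with known covariance matrix, in any dimension, and a given contamination level below 1/2. Exactly one convex disparity, up to scale, has the smallest maximum bias available to any functional. Its residual adjustment function is a logarithmic integral. This disparity is not finite everywhere, but bounded disparities of the kind studied by Park and Basu approach its bias arbitrarily closely, and their kernel based estimators are fully efficient at the normal model. As the contamination level tends to zero, truncations of the same disparity come arbitrarily close to the optimal first order bias in every regular parametric model with a symmetrically distributed score. In other regular models they come within a factor of two.

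*Key Words and Phrases:* Minimum disparity, minimax bias, gross error model, efficiency, residual adjustment function.

## 1. Introduction

A minimum disparity estimator fits a parametric density $f_\theta$ to a density $g$ by minimizing $\int C(g/f_\theta-1)f_\theta$, where $C$ is convex. Beran (1977) and Lindsay (1994) showed that such estimators can be both robust and first order efficient. Park and Basu (2004) studied a class of bounded disparities in continuous models, all with the same asymptotic variance and with 50% breakdown at the model. Neither criterion distinguishes the members of the class. In their last section they asked whether an optimal member could be identified, and suggested that this might be impossible in practice.

The breakdown point records only whether the bias is finite. We compare disparities by the size of the largest bias that a fraction $\epsilon\in(0,1/2)$ of gross errors can cause. Let $\Phi$ be the standard normal distribution function, and put

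$$b=b(\epsilon)=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big),\qquad \kappa=\kappa(\epsilon)=\frac{b^2}{2}-\log(1-\epsilon). \tag{1}$$

The number $b$ is the maximum bias of the median at the standard normal distribution, and no functional does better (Huber 1964). Define $C_\kappa$ by $C_\kappa(0)=0$ and

$$C_\kappa'(\delta)=\kappa\log\Big\{1+\frac{\log(1+\delta)}{\kappa}\Big\},\qquad \delta>e^{-\kappa}-1. \tag{2}$$

We extend it by continuity to $\delta=e^{-\kappa}-1$, and set $C_\kappa=\infty$ to the left of that point. For the model $N(\theta,I_d)$, in every dimension $d$, we prove the following.

- The maximum bias of the disparity $C_\kappa$ is exactly $b$.
- Every convex disparity that is not a positive multiple of $C_\kappa$ has a strictly larger maximum bias.
- In the class of Park and Basu the maximum bias has infimum $b$. The corresponding kernel based estimators obey their bias bounds asymptotically, uniformly over all contaminations, and are fully efficient at the model.

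We also show that truncations of $C_\kappa$ are nearly optimal, to first order in $\epsilon$, in all regular models with symmetric scores. Our criterion does not involve small sample efficiency, and we do not settle that part of the question of Park and Basu.

Earlier comparisons of divergences have used other criteria or smaller families. Lindsay (1994) compared disparities through the curvature of the residual adjustment function at zero. Jiménez and Shao (2001) argued for the Hellinger distance among power divergences. Roy *et al.* (2026) minimized asymptotic variance under a breakdown constraint among generalized alpha-beta divergences.

As for bias, He and Simpson (1993) extended Huber's lower bound to general models and showed that locally linear estimators cannot be minimax in higher dimensions. Donoho and Liu (1988) showed that a minimum distance functional is within a factor of two of optimal on neighborhoods defined by its own metric. For $d\ge2$ and small $\epsilon$, Tukey's median and projection estimators have bias about $2b$, although they do not need a known covariance matrix (Chen and Tyler 2002; Adrover and Yohai 2002). With known covariance, Diakonikolas *et al.* (2018) obtained about $\sqrt2\,b$.

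Section 2 contains definitions and two lemmas. Optimality and uniqueness are proved in Section 3. Section 4 treats bounded disparities and their estimators, and Section 5 treats general models. Section 6 describes the shape of the optimal disparity.

## 2. Minimum disparity estimation and maximum bias

Let $C:[-1,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $C(0)=0$. No smoothness is assumed. The *disparity* generated by $C$ is

$$\rho_C(g,f)=\int D(g,f),\qquad D(g,f)=C(\delta)f,\qquad \delta=\frac gf-1,$$

with $D(g,0)=C'(\infty)g$. We also refer to $C$ itself as a disparity. Where $C$ is differentiable, the residual adjustment function (RAF) is $A(\delta)=(\delta+1)C'(\delta)-C(\delta)$, and

$$\frac{\partial D}{\partial g}=C'(\delta),\qquad \frac{\partial D}{\partial f}=-A(\delta). \tag{3}$$

Let $\mathcal B$ be the class of Park and Basu (2004, Section 5). Its members are strictly convex and thrice differentiable, with $C''(0)=1$, and the functions $C'$, $A$, $A'$, $(\delta+1)A'$ and $(\delta+1)A''$ are bounded.

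Except in Section 5, $f_\theta$ is the $N(\theta,I_d)$ density and $\theta\in\mathbb R^d$. Any known covariance matrix reduces to this case if bias is measured in the Mahalanobis norm. The gross error neighborhood $\mathcal P_\epsilon(\theta)$ consists of the probability densities $g\ge(1-\epsilon)f_\theta$. Let $T_C(g)$ be the set of minimizers of $t\mapsto\rho_C(g,f_t)$, and let $\mathcal G$ be the set of bounded densities with finite second moment. The *maximum bias* is

$$B(C,\epsilon)=\sup\{|t-\theta|:\ \theta\in\mathbb R^d,\ g\in\mathcal P_\epsilon(\theta)\cap\mathcal G,\ t\in T_C(g)\}.$$

We set $B(C,\epsilon)=\infty$ if one of these sets $T_C(g)$ is empty. The restriction to $\mathcal G$ serves to keep unbounded disparities finite. Theorem 4.2 will allow arbitrary contamination, including point masses.

Let $e_1$ be the first coordinate vector, and put

$$g^*=(1-\epsilon)\max(f_{-be_1},f_{be_1}).$$

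The first lemma is the argument of Huber (1964) and He and Simpson (1993).

LEMMA 2.1. *The density $g^*$ belongs to $\mathcal G$ and to both $\mathcal P_\epsilon(-be_1)$ and $\mathcal P_\epsilon(be_1)$. Hence every functional has maximum bias at least $b$.*

PROOF. We have $\int g^*=2(1-\epsilon)\Phi(b)=1$. Every point is at distance at least $b$ from one of $\pm be_1$. □

LEMMA 2.2. *Let $C\in\mathcal B$. There is a constant $K$ such that, for all probability densities $g_1,g_2,f$,*

$$|\rho_C(g_1,f)-\rho_C(g_2,f)|\le K\int\min(|g_1-g_2|,f).$$

*Also, $T_C(g)$ is nonempty for every density $g$, and $\inf_{|t-\theta|\ge\eta}\rho_C(f_\theta,f_t)>0$ for every $\eta>0$.*

PROOF. Put $D_0(g,f)=D(g,f)-C(-1)f-C'(\infty)g$. By (3), $D_0$ is Lipschitz in each argument and nonincreasing in $g$. It vanishes when $g=0$ or $f=0$. Hence $-K_0\min(g,f)\le D_0\le0$ for some $K_0$. This and the Lipschitz property give the inequality.

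The function $t\mapsto\rho_C(g,f_t)$ is continuous and bounded by $C(-1)+C'(\infty)$. It tends to this bound as $|t|\to\infty$, because $\int\min(g,f_t)\to0$. It therefore attains its minimum. For $g=f_\theta$ it vanishes only at $t=\theta$, which gives the last claim. □

We shall approximate $C_\kappa$ by truncating the outer logarithm in (2). For $M>1$ let

$$\ell_M(z)=\int_1^z\frac{\mathcal I(|s|\le M)}{\max(s,1/M)}\,ds,$$

where $\mathcal I$ is the indicator function. This function has three properties.

(L1) It is nondecreasing and Lipschitz, and it is constant on each side of $[-M,M]$.

(L2) It is concave on $[-M,\infty)$.

(L3) It equals $\log z$ on $[1/M,M]$, and $\ell_M'(z)\le1/z$ for almost all $z>0$.

Define $C_{\kappa,M}$ by $C_{\kappa,M}(0)=0$ and

$$C_{\kappa,M}'(\delta)=\kappa\,\ell_M\big(1+\kappa^{-1}\log(1+\delta)\big). \tag{4}$$

It is convex, nonnegative and Lipschitz. Since $\ell_M'$ increases with $M$, we have $C_{\kappa,M}\uparrow C_\kappa$ pointwise as $M\to\infty$, including where $C_\kappa$ is infinite. We write $\rho_{\kappa,M}$ and $\rho_\kappa$ for the corresponding disparities.

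## 3. Maximum bias analysis

The main step is to compare a point outside the sphere of radius $b$ about the true mean with its image under inversion in that sphere.

LEMMA 3.1. *Let $g\in\mathcal P_\epsilon(0)$ and $|t|=s>b$. Put $t'=b^2t/s^2$, $s'=b^2/s$ and $m=(s+s')/2$, and let $Z$ be standard normal. Then*

$$\rho_{\kappa,M}(g,f_t)-\rho_{\kappa,M}(g,f_{t'})\ \ge\ 2\kappa\log\frac sb\,\Big[(1-\epsilon)\Big\{\Phi(m)+P\Big(\frac{\kappa}{Ms'}\le m+Z\le\frac{\kappa M}{s}\Big)\Big\}-1\Big]. \tag{5}$$

PROOF. Write $t=se$, $y=x^Te-m$ and $\lambda=\kappa\log(s/s')=2\kappa\log(s/b)$. Let $D$ correspond to $C_{\kappa,M}$, and define

$$J_x(a)=D(a,f_{t'}(x))-D(a,f_t(x)),\qquad g_0=(1-\epsilon)\max(f_0,f_{2me}).$$

Reflection in the hyperplane $y=0$ interchanges $f_t$ and $f_{t'}$ and preserves $g_0$. Therefore

$$\int J_x(g_0(x))\,dx=0. \tag{6}$$

All integrals here converge, because $C_{\kappa,M}$ is Lipschitz.

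Put $\zeta(a)=1+\kappa^{-1}\log(a/f_t(x))$. Since $\log(f_t/f_{t'})=(s-s')y$, equations (3) and (4) give

$$J_x'(a)=\kappa\big\{\ell_M\big(\zeta(a)+(s-s')y/\kappa\big)-\ell_M(\zeta(a))\big\}. \tag{7}$$

The relation $ss'=b^2$ gives

$$\log\frac{f_{2me}}{f_t}=s'y-\frac{b^2}2,\qquad \log\frac{f_0}{f_t}=-sy-\frac{b^2}2.$$

By the definition of $\kappa$, it follows that for $y>0$

$$\zeta(g_0)=s'y/\kappa,\qquad \zeta(g)\ge-sy/\kappa. \tag{8}$$

Let $S$ be the union of $\{y\le0\}$ and $\{\kappa/(Ms')\le y\le\kappa M/s\}$. We claim that

$$J_x(g)-J_x(g_0)\le\lambda\{g-g_0\,\mathcal I(x\in S)\}. \tag{9}$$

There are four cases.

(i) Let $y\le0$. Then $g\ge(1-\epsilon)f_0=g_0$, and $J_x'\le0$ by (7). The left side of (9) is nonpositive and the right side is nonnegative.

(ii) Let $y>0$ and $g\ge g_0$. For $a\ge g_0$ we have $\zeta(a)\ge s'y/\kappa>0$. By (L3),

$$J_x'(a)\le\kappa\log\Big\{1+\frac{(s-s')y}{\kappa\zeta(a)}\Big\}\le\kappa\log\frac s{s'}=\lambda.$$

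Integration from $g_0$ to $g$ gives (9).

(iii) Let $y>0$, $g<g_0$ and $x\in S$. Both $s'y/\kappa$ and $sy/\kappa$ lie in $[1/M,M]$, so $J_x'(g_0)=\lambda$. By (8), $\zeta(a)\ge-M$ on $[g,g_0]$. By (L2), $J_x'$ is nonincreasing on this interval, and so it is at least $\lambda$ there. Integration again gives (9).

(iv) Let $y>0$, $g<g_0$ and $x\notin S$. Then $J_x'\ge0$, so the left side of (9) is nonpositive, while the right side is $\lambda g$.

Integrating (9) and using (6), we obtain

$$\rho_{\kappa,M}(g,f_{t'})-\rho_{\kappa,M}(g,f_t)\le\lambda\Big(1-\int_Sg_0\Big).$$

The variable $y$ is $N(-m,1)$ under $f_0$ and $N(m,1)$ under $f_{2me}$. Evaluating $\int_Sg_0$ gives (5). □

THEOREM 3.2. *Let $d\ge1$ and $0<\epsilon<1/2$, and let $b$ and $\kappa$ be given by (1). If $g\in\mathcal P_\epsilon(\theta)$ and $\rho_\kappa(g,f_\theta)<\infty$, then $t\mapsto\rho_\kappa(g,f_t)$ has a minimizer, and every minimizer satisfies $|t-\theta|\le b$. In particular,*

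$$B(C_\kappa,\epsilon)=b(\epsilon),$$

*which is the smallest maximum bias of any functional in the model $N(\theta,I_d)$.*

PROOF. Take $\theta=0$, and let $M\to\infty$ in (5). By monotone convergence, for $|t|=s>b$,

$$\rho_\kappa(g,f_t)\ \ge\ \rho_\kappa(g,f_{t'})+2\kappa\log\frac sb\,\{2(1-\epsilon)\Phi(m)-1\}. \tag{10}$$

Since $m>\sqrt{ss'}=b$, the last term is positive. Also $|t'|<b$. Thus the infimum of the disparity, which is finite, equals its infimum over the ball $|t|\le b$ and is not attained outside that ball. By Fatou's lemma the disparity is lower semicontinuous in $t$, so the infimum is attained in the ball.

The function $C_\kappa$ is bounded on $[-\epsilon,0]$, because $1-\epsilon>e^{-\kappa}$. For $\delta\ge0$, (2) gives $C_\kappa(\delta)\le(1+\delta)\log(1+\delta)$. Hence $\rho_\kappa(g,f_\theta)<\infty$ for every $g\in\mathcal P_\epsilon(\theta)\cap\mathcal G$, and $B(C_\kappa,\epsilon)\le b$. Lemma 2.1 gives the rest. □

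THEOREM 3.3. *Let $d\ge1$ and $0<\epsilon<1/2$. If a disparity $C$ satisfies $B(C,\epsilon)=b(\epsilon)$ in the model $N(\theta,I_d)$, then $C$ is a positive multiple of $C_{\kappa(\epsilon)}$.*

PROOF. Every point of $T_C(g^*)$ is within distance $b$ of both $\pm be_1$, so $T_C(g^*)=\{0\}$. In particular $\rho_C(g^*,f_0)<\infty$, since otherwise every $t$ would be a minimizer. Now $g^*/f_0=\exp(b|x_1|-\kappa)$, so $C$ is finite on $(e^{-\kappa}-1,\infty)$. For $z>0$ let $\chi(z)$ be the right derivative of $C$ at $e^{z-\kappa}-1$. We shall show that $z\chi'(z)$ is constant.

*Step 1: growth of $C$.* Let $g$ be $(1-\epsilon)f_0$ plus $\epsilon$ times the $N(0,2I_d)$ density. As the maximum bias is finite, $\rho_C(g,f_t)<\infty$ for some $t$. For large $r$ we have $g/f_t\ge e^{r^2/5}$ on $\{|x|\ge r\}$, and this set has $f_t$-probability at least $e^{-3r^2/5}$. Since $C$ is nondecreasing on $[0,\infty)$, it follows that $C(\delta)=O(\delta^3)$ as $\delta\to\infty$.

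*Step 2: the disparity of $g^*$ near zero.* Let $|\tau|\le b/2$. Under $f_{\tau e_1}$, the variable

$$\kappa+\log(g^*/f_{\tau e_1})=b|x_1|-\tau x_1+\tau^2/2 \tag{11}$$

has density $p_\tau(z)\mathcal I(z>\tau^2/2)$, where, with $\varphi=\Phi'$,

$$p_\tau(z)=\frac1{b-\tau}\varphi\Big(\frac{z-\tau^2/2}{b-\tau}-\tau\Big)+\frac1{b+\tau}\varphi\Big(\frac{z-\tau^2/2}{b+\tau}+\tau\Big).$$

This function is smooth and even in $\tau$, and $|p_\tau(z)-p_0(z)|\le K\tau^2e^{-z^2/K}$ for some $K$. The function $C(e^{z-\kappa}-1)$ is nonnegative and is $O(e^{3z})$ by Step 1. It is integrable near $z=0$, because $\rho_C(g^*,f_0)<\infty$. Consequently

$$\rho_C(g^*,f_{\tau e_1})\le\int_0^\infty C(e^{z-\kappa}-1)p_\tau(z)\,dz=\rho_C(g^*,f_0)+O(\tau^2). \tag{12}$$

*Step 3: perturbation of the contamination.* Let $k$ be a smooth function with compact support in $\{x_1>0\}$ and $\int k=0$. On this half-space $g^*>(1-\epsilon)f_{-be_1}$. Hence $g_\sigma=g^*+\sigma k$ belongs to $\mathcal P_\epsilon(-be_1)\cap\mathcal G$ for small $|\sigma|$.

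Fix a compact box in $\{x_1>0\}$ whose interior contains the support of $k$. For $(\sigma,t)$ near zero, the function $z(x,\sigma,t)=\kappa+\log(g_\sigma/f_t)$ is smooth and positive on this box, and $\partial z/\partial x_1>0$ there. By (3),

$$\rho_C(g_\sigma,f_t)=\rho_C(g^*,f_t)+\int_0^\sigma\Gamma(r,t)\,dr,\qquad \Gamma(r,t)=\int k(x)\chi(z(x,r,t))\,dx. \tag{13}$$

Changing the variable of integration from $x_1$ to $z$ moves all dependence on $(r,t)$ into a smooth factor with compact support. Thus $\Gamma$ is smooth near zero, whether or not $\chi$ is. The same change of variable gives

$$\gamma_k:=\frac{\partial\Gamma}{\partial t_1}(0,0)=\frac1b\int\chi(bx_1)\frac{\partial(x_1k)}{\partial x_1}\,dx.$$

Suppose that $\gamma_k\ne0$. Replacing $k$ by $-k$ if necessary, assume $\gamma_k<0$. For small $\sigma>0$, the term $\int_0^\sigma\Gamma(r,t)\,dr$ then has a strictly negative derivative in $t_1$ throughout a fixed ball about the origin.

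Choose $t_\sigma\in T_C(g_\sigma)$. By hypothesis $|t_\sigma+be_1|\le b$. If $t$ is a limit point of $t_\sigma$ as $\sigma\downarrow0$, then Fatou's lemma and (13) give

$$\rho_C(g^*,f_t)\le\limsup_{\sigma\downarrow0}\rho_C(g_\sigma,f_{t_\sigma})\le\lim_{\sigma\downarrow0}\rho_C(g_\sigma,f_0)=\rho_C(g^*,f_0).$$

Hence $t_\sigma\to0$.

The inequality $|t_\sigma+be_1|\le b$ implies that either $t_\sigma=0$ or its first coordinate is negative. If $t_\sigma=0$, then (12) and (13) show that $\tau e_1$ has smaller disparity for small $\tau>0$. If the first coordinate is negative, we change its sign. This leaves the finite number $\rho_C(g^*,f_{t_\sigma})$ unchanged and strictly decreases the second term in (13). Both cases contradict the choice of $t_\sigma$. Therefore $\gamma_k=0$.

*Step 4: identification.* Take $k$ to be the product of a function of $x_1$ with integral zero and a fixed smooth compactly supported density in the other coordinates. Step 3 shows that the distribution $z\chi'(z)$ on $(0,\infty)$ annihilates every test function with integral zero. It is therefore a constant $a$, and $a\ge0$ by convexity. Since $C$ is minimized at zero, $\chi(z)=a\log(z/\kappa)$.

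If $a=0$, then $C$ vanishes on $(e^{-\kappa}-1,\infty)$. By (11), every $\tau e_1$ with $|\tau|\le b/2$ then belongs to $T_C(g^*)$, which is false. Thus $a>0$, and $C=(a/\kappa)C_\kappa$ on $(e^{-\kappa}-1,\infty)$. The slope of $C$ tends to $-\infty$ at the left endpoint, so convexity forces $C=\infty$ to the left of it. Convexity and lower semicontinuity determine the value at the endpoint. □

REMARK. The function $\kappa(\epsilon)$ is strictly increasing. Theorem 3.3 therefore also shows that no disparity is minimax at two different contamination levels.

## 4. Bounded disparities: bias and asymptotic normality

The disparity $C_\kappa$ cannot be applied directly to a compactly supported density estimate, where it is infinite. We now show that an arbitrarily small increase in bias allows us to return to the class $\mathcal B$.

LEMMA 4.1. *Let $0<\epsilon<1/2$ and $\eta>0$. There are $C\in\mathcal B$ and $c>0$, not depending on $d$, such that*

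$$\rho_C(g,f_t)\ge\inf_{v}\rho_C(g,f_v)+c\qquad\text{whenever }g\in\mathcal P_\epsilon(\theta)\text{ and }|t-\theta|\ge b+\eta. \tag{14}$$

*The curvature $A''(0)$ of this disparity may be given any prescribed value.*

PROOF. Take $\theta=0$, and put $s=|t|$ and $s_M=M^{1/2}/\log M$. We first prove (14) for $C_{\kappa,M}$ with $M$ large. All $o(1)$ terms refer to $M\to\infty$ and are uniform in $g$, $t$ and $d$.

Suppose that $b+\eta\le s\le s_M$. Then $\kappa/(Ms')=\kappa s/(Mb^2)\to0$, and $\kappa M/s-m\ge\kappa M/s_M-s_M\to\infty$. The probability in (5) is therefore $\Phi(m)-o(1)$. Moreover,

$$m-b=\frac{(s-b)^2}{2s}\ge\frac{\eta^2}{2(b+\eta)}.$$

Hence the right side of (5) is bounded below by a positive constant when $M$ is large.

For $s>s_M$ we compare $t$ with the true parameter, as in the breakdown proof of Park and Basu. Since $C_{\kappa,M}'\le\kappa\log M$,

$$\rho_{\kappa,M}(g,f_0)\le C_\kappa(-\epsilon)+\epsilon\kappa\log M.$$

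On the half-space $H=\{x^Tt\le s^2/4\}$ we have $g/f_t\ge r_M:=(1-\epsilon)\exp(s_M^2/4)$. For $r\ge r_M$, convexity gives

$$C_{\kappa,M}(r-1)\ge(r-r_M^{1/2})\,\kappa\,\ell_M\Big(1+\frac{\log r_M}{2\kappa}\Big)\ge(1-o(1))\,r\kappa\log M.$$

The last step uses the fact that $\log r_M$ is of order $M/(\log M)^2$. Also $\int_Hg\ge(1-\epsilon)\Phi(s_M/4)$. Therefore

$$\rho_{\kappa,M}(g,f_t)-\rho_{\kappa,M}(g,f_0)\ge(1-2\epsilon-o(1))\,\kappa\log M.$$

We can thus fix $M$ and $c>0$ such that (14) holds for $C_{\kappa,M}$ with $2c$ in place of $c$.

The function $C_{\kappa,M}''$ is bounded and nonnegative and has compact support. Choose a smooth positive function $q$ on $[-1,\infty)$ that is proportional to $e^{-\delta}$ for large $\delta$ and satisfies

$$q(0)=1,\qquad \int|q-C_{\kappa,M}''|\le c/4.$$

Let $C''=q$ and $C(0)=C'(0)=0$. Then $C\in\mathcal B$ and $|C(\delta)-C_{\kappa,M}(\delta)|\le c|\delta|/4$. The two disparities differ by at most $c/2$, so (14) holds for $C$. Finally, $A''(0)=1+q'(0)$, and $q'(0)$ can be chosen freely. □

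Let $X_1,\dots,X_n$ be a random sample from a distribution $G$. Let $w$ be a bounded density on $\mathbb R^d$ with compact support and $w(-x)=w(x)$. For a bandwidth $h=h_n$, put

$$w_h(x)=h^{-d}w(x/h),\qquad g_n(x)=\frac1n\sum_{i=1}^nw_h(x-X_i).$$

The minimum disparity estimator $\hat\theta_n$ is any measurable selection from $T_C(g_n)$.

THEOREM 4.2. *Consider the model $N(\theta,I_d)$, with $d\ge1$ fixed. Let $0<\epsilon<1/2$, and suppose that $h\to0$ and $nh^d\to\infty$.*

*(i) We have $\inf_{C\in\mathcal B}B(C,\epsilon)=b(\epsilon)$, and the infimum is not attained.*

*(ii) For $\eta>0$ and the disparity of Lemma 4.1,*

$$\sup_{\theta,Q}\ P_{(1-\epsilon)F_\theta+\epsilon Q}\big(|\hat\theta_n-\theta|\ge b+\eta\big)\to0,$$

*where $Q$ ranges over all distributions on $\mathbb R^d$.*

*(iii) For every $C\in\mathcal B$, if $G=F_\theta$, then $\sqrt n(\hat\theta_n-\bar X_n)\to0$ in probability. Hence $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to $N(0,I_d)$.*

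PROOF. (i) The value of the infimum follows from Lemmas 2.1, 2.2 and 4.1. It is not attained by Theorem 3.3, since members of $\mathcal B$ are finite everywhere.

(ii) Put $\bar g=w_h*G$ and $g^\circ=(1-\epsilon)f_\theta+\epsilon\,w_h*Q$. Then $g^\circ\in\mathcal P_\epsilon(\theta)$, and

$$\|\bar g-g^\circ\|_1\le\|w_h*f_0-f_0\|_1\to0.$$

For every $G$ we have $E\|g_n-\bar g\|_2^2\le\|w\|_2^2/(nh^d)$. By Hölder's inequality,

$$\int\min(|g_n-\bar g|,f_t)\le\int|g_n-\bar g|^{1/2}f_t^{1/2}\le\|g_n-\bar g\|_2^{1/2}\Big(\int f_0^{2/3}\Big)^{3/4}.$$

Lemma 2.2 now shows that

$$\sup_t|\rho_C(g_n,f_t)-\rho_C(g^\circ,f_t)|\to0 \tag{15}$$

in probability, uniformly in $\theta$ and $Q$. When the supremum is below $c/2$, (14) implies $|\hat\theta_n-\theta|<b+\eta$.

(iii) Take $\theta=0$. The proof of (15) applies to every $C\in\mathcal B$, now with $g^\circ=f_0$. By Lemma 2.2, $\hat\theta_n\to0$ in probability. The same bounds give

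$$\|g_n-f_0\|_1\le2\int\min(|g_n-f_0|,f_0)\to0$$

in probability.

We use the Taylor expansion of Park and Basu (2004, Theorem 3.4), but bound its remainder differently. With $\delta=g/f_t-1$, the Hessian of $\rho_C(g,f_t)$ in $t$ is

$$-\int A(\delta)\nabla^2f_t+\int A'(\delta)(\delta+1)(x-t)(x-t)^Tf_t.$$

By dominated convergence it is continuous in $(g,t)\in L_1\times\mathbb R^d$, and it equals $I_d$ at $(f_0,0)$. Write $\delta_n=g_n/f_0-1$. Since $\int\delta_nxf_0=\bar X_n$, the estimating equation gives

$$\{I_d+o_p(1)\}\hat\theta_n=\bar X_n+R_n,\qquad R_n=\int\{A(\delta_n)-\delta_n\}\,xf_0. \tag{16}$$

It remains to show that $nE|R_n|^2\to0$. Reversing the signs of all observations reverses the sign of $R_n$, so $ER_n=0$. Let $R_n'$ be defined like $R_n$, with $g_n$ replaced by $g_n'=g_n-w_h(\cdot-X_1)/n$. Then

$$R_n-R_n'=\frac1n\int a_n(x)\,x\,w_h(x-X_1)\,dx,$$

where

$$a_n(x)=\int_0^1A'\Big(\frac{g_n'(x)+r\,w_h(x-X_1)/n}{f_0(x)}-1\Big)dr-1.$$

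The inequality of Efron and Stein (1981) states that $\operatorname{Var}U\le\sum_iE(U-U_i)^2$ when $U$ is a square integrable function of the sample and each $U_i$ is a function of the observations other than $X_i$. We apply it to each coordinate of $R_n$ and then use Jensen's inequality. This gives

$$nE|R_n|^2\le E\{a_n(Y)^2|Y|^2\},\qquad Y=X_1+hW,$$

where $W$ has density $w$ and is independent of the sample.

The variable $Y$ is independent of $g_n'$. Uniformly in $x$, the mean of $g_n'(x)$ tends to $f_0(x)$, its variance tends to zero, and $w_h(x)/n\to0$. Also $1/f_0(Y)$ is bounded in probability. Since $A'$ is continuous and $A'(0)=1$, we get $a_n(Y)\to0$ in probability. Finally, $a_n$ is bounded and $|Y|^2$ is uniformly integrable. Hence $nE|R_n|^2\to0$. □

REMARK. The disparity in (ii) belongs to $\mathcal B$, so the 50% breakdown result of Park and Basu (2004, Theorem 4.1) applies to it. If $\eta$ decreases to zero sufficiently slowly with $n$, a diagonal argument gives minimum disparity estimators that are fully efficient and whose asymptotic maximum bias is exactly $b$.

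REMARK. For any fixed $C\in\mathcal B$, the ratio $B(C,\epsilon)/b(\epsilon)$ tends to infinity as $\epsilon\to0$. Indeed, let $q=\mathcal I(x_1>r)/\{1-\Phi(r)\}$ and $g=(1-\epsilon+\epsilon q)f_0$. The expansion leading to (16) shows that every minimizer equals $\epsilon\int xqf_0+o(\epsilon)$. The first coordinate of $\int xqf_0$ exceeds $r$, which is arbitrary, whereas $b(\epsilon)\sim\sqrt{\pi/2}\,\epsilon$.

## 5. General parametric models

Now let $\{f_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^p$, be a family of densities on an arbitrary sample space. Let $\theta_0$ be an interior point of $\Theta$, and let $E$ denote expectation under $f_{\theta_0}$.

ASSUMPTION. The model is *regular* at $\theta_0$ in the following sense.

**A1** There is a score function $u$, with $Euu^T$ finite and nonsingular, such that $\|f_{\theta_0+v}-f_{\theta_0}-v^Tu\,f_{\theta_0}\|_1=o(|v|)$ as $v\to0$.

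**A2** For every $\eta>0$, $\inf_{|t-\theta_0|\ge\eta}\|f_t-f_{\theta_0}\|_1>0$.

Define

$$N(v)=E|v^Tu|,\qquad \beta=\sup_{N(v)=2}E\{v^Tu\,\log|v^Tu|\},\qquad \gamma=\frac2{1+e^{-\beta}}.$$

By **A1**, $N$ is a norm and $Eu=0$. The expectation defining $\beta$ is therefore homogeneous of degree one in $v$, and it is odd. Thus $0\le\beta<\infty$ and $1\le\gamma<2$.

If $u$ and $-u$ have the same distribution, then $\gamma=1$. This covers regular centrally symmetric location models. It also covers regular regression models with a known symmetric error distribution and a known design distribution.

THEOREM 5.1. *Assume **A1** and **A2**.*

*(i) If $N(v)<1$, then $\mathcal P_\epsilon(\theta_0-\epsilon v)$ and $\mathcal P_\epsilon(\theta_0+\epsilon v)$ intersect for all small $\epsilon$. In any norm $\|\cdot\|$, every functional therefore has bias at least $\epsilon\|v\|$ at one of these two parameter values.*

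*(ii) For every $\eta>0$ there is $M_0$ with the following property. Fix $M\ge M_0$ and $R<\infty$, and let $\epsilon$ be sufficiently small. If $|\theta-\theta_0|\le R\epsilon$ and $g\in\mathcal P_\epsilon(\theta)$, then every minimizer $t$ of $\rho_{\kappa(\epsilon),M}(g,f_t)$ satisfies*

$$N(t-\theta)\le(\gamma+\eta)\epsilon.$$

Thus, to first order in $\epsilon$ and simultaneously in all norms, the local maximum bias is within a factor $\gamma+\eta$ of the best possible.

PROOF. Part (i) is the two-point argument of He and Simpson (1993). By **A1**,

$$(1-\epsilon)\int\max(f_{\theta_0-\epsilon v},f_{\theta_0+\epsilon v})=(1-\epsilon)\{1+\epsilon N(v)+o(\epsilon)\}\le1$$

for small $\epsilon$. Hence some probability density belongs to both neighborhoods.

For (ii), we first fix $M$ and find the limiting form of the disparity. Put $\Psi(s)=\int_0^s\ell_M(1+r)\,dr$. This function is convex. It is affine on each side of a bounded interval, with a negative slope on the left and a positive slope on the right. Hence $\Pi(a,f)=f\Psi(a/f)$ extends to a Lipschitz function on $\mathbb R\times[0,\infty)$.

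As $\epsilon\to0$ we have $\kappa/\epsilon\to1$. By (L1),

$$\sup_{\delta>-1}\big|\ell_M(1+\kappa^{-1}\log(1+\delta))-\ell_M(1+\delta/\epsilon)\big|\to0.$$

Therefore, uniformly in $g$ and $t$,

$$\frac{\rho_{\kappa,M}(g,f_t)}{\kappa\epsilon}=\int\Pi\Big(\frac{g-f_t}{\epsilon},f_t\Big)+o(1)\,\frac{\|g-f_t\|_1}{\epsilon}. \tag{17}$$

For small $\epsilon$, the right side lies between $c_1\|g-f_t\|_1/\epsilon-c_2$ and $c_3\|g-f_t\|_1/\epsilon$, where the $c_i$ are positive constants. Since $\|g-f_\theta\|_1\le2\epsilon$, every minimizer satisfies $\|f_t-f_{\theta_0}\|_1=O(\epsilon)$. By **A2** and **A1**, it has the form $t=\theta+\epsilon v$, with $v$ in a fixed bounded set.

Write $g=(1-\epsilon)f_\theta+\epsilon k$, and put $q=k/f_{\theta_0}$ on $\{f_{\theta_0}>0\}$. Then $q\ge0$ and $Eq\le1$. By (17), **A1** and the Lipschitz property of $\Pi$,

$$\frac{\rho_{\kappa,M}(g,f_{\theta+\epsilon v})}{\kappa\epsilon}=H(v)+\log M\int_{\{f_{\theta_0}=0\}}k+o(1),\qquad H(v)=E\Psi(q-1-v^Tu). \tag{18}$$

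This holds uniformly in $k$, in $|\theta-\theta_0|\le R\epsilon$ and in bounded $v$. The function $H$ is convex and differentiable. With $y=v^Tu$,

$$v^T\nabla H(v)=-E\{y\,\ell_M(q-y)\}.$$

We next bound this derivative. Put $\tau=e^{-\beta}\le1$ and $a=\beta+1+e^\beta$. We claim that, for all $q\ge0$ and real $y$,

$$y\,\ell_M(q-y)\le e^\beta q+y\log|y|-ay_++r_M(y). \tag{19}$$

Here $r_M(y)=0$ if $1/(\tau M)\le|y|\le M$, and $r_M(y)=|y|(2|\log|y||+a)$ otherwise, with $0\log0=0$.

If $1/(\tau M)\le y\le M$, then $q-y\ge-M$. By (L2) and (L3), the tangent at $\tau y$ gives

$$\ell_M(q-y)\le\log(\tau y)+\frac{q-y-\tau y}{\tau y},$$

which is (19). For other positive $y$, use

$$y\,\ell_M(q-y)\le y\log_+q\le q+y\log_+y.$$

For negative $y$, monotonicity gives $y\,\ell_M(q-y)\le y\,\ell_M(|y|)$. By (L3), $\ell_M(|y|)$ equals $\log|y|$ when $1/M\le|y|\le M$, and it never exceeds $|\log|y||$ in absolute value. This proves (19).

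Now let $N(v)=\gamma+\eta/2$. Then $Ey_+=N(v)/2$ and $E(y\log|y|)\le\beta N(v)/2$. Taking expectations in (19) gives

$$v^T\nabla H(v)\ge(1+e^\beta)\frac{N(v)}2-e^\beta-Er_M(y)=(1+e^\beta)\frac\eta4-Er_M(y).$$

Since $E|u|^2<\infty$, we have $Er_M(y)\to0$ as $M\to\infty$, uniformly over these $v$. Choose $M_0$ so that $v^T\nabla H(v)\ge\eta/4$ for all $M\ge M_0$, all these $v$ and all admissible $q$.

If $N(v')>\gamma+\eta$, write $v'=sv$ with $N(v)=\gamma+\eta/2$. Convexity gives

$$H(v')\ge H(v)+(s-1)\eta/4,$$

and $s-1$ is bounded away from zero. By (18), $\theta+\epsilon v'$ cannot be a minimizer when $\epsilon$ is small. □

## 6. The optimal disparities

Let $\operatorname{li}$ denote the logarithmic integral. For $\delta>e^{-\kappa}-1$, the RAF of $C_\kappa$ is given by

$$A_\kappa'(\delta)=\frac{\kappa}{\kappa+\log(1+\delta)},\qquad A_\kappa(\delta)=\kappa e^{-\kappa}\big\{\operatorname{li}\big(e^\kappa(1+\delta)\big)-\operatorname{li}(e^\kappa)\big\}.$$

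It is increasing and concave, with $A_\kappa(0)=0$, $A_\kappa'(0)=1$ and $A_\kappa''(0)=-1/\kappa$. Table 1 gives some values. Its last column is the maximum bias of Tukey's median for $d\ge2$, which equals $\Phi^{-1}\{(1+\epsilon)/(2-2\epsilon)\}$ when $\epsilon<1/3$ (Chen and Tyler 2002).

Table 1: The optimal disparity at several contamination levels.

| $\epsilon$ | $\kappa$ | $A_\kappa''(0)$ | $B(C_\kappa,\epsilon)$ | Tukey's median |
|---|---|---|---|---|
| 0.01 | 0.010 | −98.7 | 0.013 | 0.025 |
| 0.05 | 0.053 | −18.7 | 0.066 | 0.132 |
| 0.10 | 0.115 | −8.69 | 0.140 | 0.282 |
| 0.20 | 0.274 | −3.65 | 0.319 | 0.674 |
| 0.30 | 0.517 | −1.93 | 0.566 | 1.465 |
| 0.40 | 0.979 | −1.02 | 0.967 | $\infty$ |

The form of $A_\kappa$ has a simple explanation. At the density $g^*$ and the parameter value zero, a small additional mass at $x$ changes the first coordinate of the estimating function at the rate $A'(\delta(x))x_1$. For $A=A_\kappa$, this rate equals $\kappa/b$ throughout $\{x_1>0\}$. To first order, the contamination therefore gains nothing by moving within that half-space.

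Robust disparities are usually described by how strongly they shrink large positive residuals. The optimal one does so only mildly, since $A_\kappa(\delta)\sim\kappa\delta/\log\delta$, compared with $2\delta^{1/2}$ for the Hellinger distance. It reacts very strongly to negative residuals. Under gross errors the residual at the true parameter is never below $-\epsilon$, so a lower residual is evidence against a parameter value that the contamination cannot have produced.

Our exact results require a normal model with known covariance and a specified contamination level, and the efficiency in Theorem 4.2 is asymptotic. Strong sensitivity to negative residuals can be expected to reduce efficiency in small samples. The parameter $M$ in (4) is the largest slope of the RAF and so controls this sensitivity. Its best choice for a given sample size remains open.

### References

Adrover, J. and Yohai, V. (2002). Projection estimates of multivariate location. *Annals of Statistics*, **30**, 1760–1781.

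Beran, R. J. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics*, **5**, 445–463.

Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. *Annals of Statistics*, **30**, 1737–1759.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. (2018). Robustly learning a Gaussian: Getting optimal error, efficiently. In *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1704.03866.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, **16**, 552–586.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, **9**, 586–596.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Annals of Statistics*, **21**, 314–337.

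Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, **35**, 73–101.

Jiménez, R. and Shao, Y. (2001). On robustness and efficiency of minimum divergence estimators. *Test*, **10**, 241–248.

Lindsay, B. G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Annals of Statistics*, **22**, 1081–1114.

Park, C. and Basu, A. (2004). Minimum disparity estimation: Asymptotic normality and breakdown point results. *Bulletin of Informatics and Cybernetics*, **36**, 19–33.

Roy, S., Basu, S., Ghosh, A., and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
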